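# Wider can be slower: where the feature ODE holds and fails for shallow cosine MLPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The feature ODE of Turnbull, Ottlik and Simon predicts that a shallow MLP learns a Hermite polynomial of kernel eigenvalue $\lambda$ in time about $\lambda^{-1/2}$, whatever its width $N$. We test this rigorously on the MLP itself. Both layers follow population gradient flow in $\mu$P, with cosine activation, sign-mirrored Gaussian initialization, and Gaussian data of small variance in fixed dimension. We measure the *escape time*, at which the correlation with the target reaches a small constant.

Up to logarithms, the prediction holds for products of distinct coordinates at every width and anisotropy. In one dimension it holds at every degree $k\ge2$ when $k/2<N\le\lambda^{-1/2}$, and no larger width needs more than $\lambda^{-3/4-o(1)}$.

Our main result is that the prediction can fail for wide networks. Take the cubic Hermite polynomial of a coordinate whose variance is comparable to the largest. Once $N$ exceeds $\lambda^{-1/2}$ by a power, the escape time is $\min(N,\lambda^{-2/3})$ up to subpolynomial factors, including at $N=\infty$. A network of fixed width $N\ge2$ fits this target before the infinitely wide network has left its initial loss.

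| Target | Width | Escape time | Feature ODE |
|---|---|---|---|
| $z_1z_2\cdots z_k$ | every $N$ | $\lambda^{-1/2}$ | right |
| $h_2$, $d=1$ | $N\ge2$ | $\lambda^{-1/2}$ | right |
| $h_k$, $d=1$ | $k/2<N\le\lambda^{-1/2}$ | $\lambda^{-1/2}$ | right |
| $h_3(z_1)$, $\gamma_i\le C\gamma_1$ | $\lambda^{-1/2-\eta}\le N\le\lambda^{-2/3}$ | $N$ | wrong |
| $h_3(z_1)$, $\gamma_i\le C\gamma_1$ | $\lambda^{-2/3}\le N\le\infty$ | $\lambda^{-2/3}$ | wrong |

**Table 1. Escape times in the setting of Section 3,** up to factors $\lambda^{o(1)}$.

## 1 Introduction

When does a shallow MLP follow the feature ODE?

Turnbull, Ottlik and Simon [1] replace a network learning $h_\alpha$ on data $x\sim\mathcal N(0,\operatorname{diag}(\gamma_i))$ by gradient flow on
$$\tfrac12\Big(1-\sqrt\lambda\;b\prod_i a_i^{\alpha_i}\Big)^2 .$$
For the cosine activation of their validation experiments, $\lambda=\prod_i\gamma_i^{\alpha_i}$. This ODE learns in time of order $\lambda^{-1/2}$, with an extra logarithm at degree one. A frozen kernel needs $\lambda^{-1}$. Their measured optimization times support the prediction for linear and quadratic targets. They leave its justification open, and cubic targets were too slow to include in that comparison.

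We study the network directly, for the cosine activation with mirrored initialization and small data variances. In one dimension, the scaling symmetry behind the ODE's conservation law forces narrow networks to escape by the predicted time, at every degree. For products of distinct coordinates, parity removes all lower-degree terms, and the prediction holds at every width.

At the pure cubic, wide networks behave differently. The few neurons that specialize first produce an unwanted linear term. The other neurons cancel it, and doing so moves them into a region where they cannot specialize. A vanishing fraction of the network is left to learn the target. This changes the exponent of the escape time, so no choice of constants in the ODE can account for it.

## 2 Related works

**Kernels and Hermite eigenvalues.** Karkada et al. [2] identify $\lambda$ as an approximate kernel eigenvalue. They observe that MLPs learn Hermite polynomials in the order it predicts.

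**Joint training of both layers.** Berthier, Montanari and Zhou [3] conjecture a hierarchy of timescales in a related mean-field model. The closest rigorous work is by Gerbelot and Mourrat [4]. They prove the constant and linear stages. In a truncated model, they also show that learned components act as constraints at the onset of the quadratic stage, until the weights have grown by a constant factor. We follow such a constraint through specialization and for polynomially longer.

**Saddle escape.** The information exponent governs the escape of a single neuron [5]. Emergence analyses [6] and alternating gradient flows [7] describe networks through favorably initialized neurons that escape first. Our first phase uses that idea. The slowdown comes from the effect of those neurons on the others.

**Homogeneity.** Appendix B adapts the normalized-margin argument of Lyu and Li [8] to a non-homogeneous activation and the square loss.

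**When width does not help.** Wider networks are usually observed to do better under $\mu$P [9]. Xu and Du [10] show that extra ReLU neurons slow the final convergence to a one-neuron teacher. Boursier and Flammarion [11] show that early alignment can trap arbitrarily wide ReLU networks. Wang and Yang [12] construct initializations for which sampling fluctuations let a finite network reach a very small error before its mean-field limit. Our separation concerns the initial plateau, under Gaussian initialization, and has matching exponents as a function of width.

**Mean-field analyses.** The case $N=\infty$ is the flow of [13, 14]. We use no convergence result from that theory.

## 3 Escape times of the MLP

Fix $d$. Let $z_i=x_i/\sqrt{\gamma_i}$, and let the target $f^*=h_\alpha(z)$ be a normalized Hermite polynomial of degree $k$. The network and loss are
$$f(x)=\mathbb E[\,b\,\sigma(w\cdot x)],\qquad \sigma(y)=\sqrt2\cos(y+\pi/4),\qquad \mathcal L=\tfrac12\|f^*-f\|^2 .$$
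Here $\mathbb E$ averages over neurons. Norms and inner products of functions are taken in $L^2$ of the data.

We draw $N$ vectors from $\mathcal N(0,I_d/d)$, include all $2^d$ coordinatewise sign flips of each, and set $b=0$. We call $N$ the width. For $N=\infty$, $\mathbb E$ is the Gaussian expectation and mirroring changes nothing. For $d=1$ and odd $k$, the model is an ordinary sine network with $N$ independent neurons.

Both layers follow the $\mu$P gradient flow of [1]:
$$\dot b=\langle f^*-f,\sigma(w\cdot x)\rangle,\qquad \dot w=b\,\langle f^*-f,\;x\,\sigma'(w\cdot x)\rangle .$$
For a sufficiently small constant $\delta>0$, the **escape time** is
$$\tau=\inf\{t:\langle f,f^*\rangle=\delta\}.$$
Before $\tau$, the loss is at least $\frac12-\delta$.

Each theorem holds with any prescribed probability below one, once $\max_i\gamma_i$ is small enough. Constants may depend on that probability and on fixed parameters such as $d,k,\delta,\eta$. They do not depend on the variances or, except in Theorem 3(a), on $N$.

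**Theorem 1 (every degree, one dimension).** *Let $d=1$, $f^*=h_k$ with $k\ge2$, and $k/2<N\le\infty$. Put $\kappa=\min(1-1/k,\,3/4)$. For every $\eta>0$,*
$$c\,\lambda^{-1/2}\big(\log\tfrac1\lambda\big)^{-(k-1)/2}\le\tau\le C\big(\lambda^{-1/2}+\min(N,\lambda^{-\kappa-\eta})\big).$$

**Theorem 2 (distinct coordinates).** *Let $f^*=z_1\cdots z_k$ with $1\le k\le d$. For every $1\le N\le\infty$ and arbitrary ratios between the variances,*
$$c\,\lambda^{-1/2}\big(\log\tfrac1\lambda\big)^{1-k}\le\tau\le C\lambda^{-1/2}\log\tfrac1\lambda .$$

**Theorem 3 (wider is slower).** *Let $f^*=h_3(z_1)$ and $\gamma=\gamma_1$, so that $\lambda=\gamma^3$. Assume $\gamma_i\le C\gamma$ for all $i$.*

*(a) For each fixed $N\ge2$, the loss falls below any fixed positive level by time $C\gamma^{-3/2}$.*

*(b) Let $\eta>0$ and $\gamma^{-3/2-\eta}\le N\le\infty$, and put $n=\min(N,\gamma^{-2})$. Then*
$$\gamma^{\eta}n\le\tau\le Cn,\qquad\text{and}\qquad\sup_{t\le\gamma^\eta n}\|f\|=o(1).$$

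**Example calculations.** With equal variances, the feature ODE predicts that $h_3(z_1)$ is learned $\sqrt3$ times faster than $z_1z_2z_3$. By Theorems 2 and 3, at infinite width its escape is slower by a factor $\gamma^{-1/2+o(1)}$. At degree two there is no such effect: $z_1z_2$, and $h_2$ in one dimension, have the predicted exponent at every $N\ge2$.

**Why narrow networks keep up with the ODE.** Let $f_\beta$ be the Hermite coefficients of $f$, and let $F=\langle f,f^*\rangle$. The MLP satisfies the exact identities
$$X:=\mathbb E[b\dot b]=F-\|f\|^2,\qquad Y_i:=\mathbb E[w_i\dot w_i+\gamma_iw_i^2\,b\dot b]=\alpha_iF-\sum_\beta\beta_if_\beta^2. \tag{1}$$
If only the target mode is present, then $Y_i=\alpha_iX$. For small preactivations this is the ODE's conservation law $a_i\dot a_i=\alpha_ib\dot b$, with root-mean-square weights as variables.

Appendix B shows that in one dimension the other modes cannot stop the resulting growth before some neuron specializes. That neuron alone ends the plateau within a further time $O(N)$.

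## 4 Specialized neurons can stop the others from specializing

We first describe the mechanism of Theorem 3(b) informally. In time units of order $\gamma^{-3/2}$, a neuron with small preactivation follows
$$b'=w^3-pw,\qquad w'=b(3w^2-p),$$
where $p$ is the rescaled linear coefficient of $f$. With $p=0$, this is the early phase of the feature ODE. The largest initial weights blow up first and then saturate.

A saturated neuron's readout grows linearly in time. A fraction $m$ of such neurons therefore produces an output of size $mt$, including a linear term. The other neurons cancel that term by arranging $\mathbb E[bw]\approx-mt/\sqrt\gamma$. At $t\approx\gamma^{-3/2}$, this is a large displacement once $m\gg\gamma^2$.

The displacement gives $b$ and $w$ opposite signs, and they keep opposite signs while $p>0$. Specialization therefore stops at $m\approx\max(1/N,\gamma^2)$, and escape takes time $1/m$. Most of the proof, in Appendix D, consists of showing that $p$ stays positive for that long.

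## 5 Outlook & Conclusion

In the setting of Section 3, the feature ODE has the right exponent in the cases of Table 1's first three rows. It has the wrong exponent for the pure cubic at large width. A reduced model for that regime must track the fraction of neurons that specialize.

Several questions remain. We do not prove that the exponent $3/4$ is attained for any $k\ge4$. Except in Theorem 3(a), our upper bounds concern escape and not complete fitting. We also do not treat staircase targets, or unbounded activations such as the shifted SiLU in Figure 1 of [1].

## References

1. J. Turnbull, B. Ottlik, J. Simon. A "feature ODE" describing the learning behavior of shallow MLPs on simple functions. arXiv:2610.25652.
2. D. Karkada, J. Turnbull, Y. Liu, J. B. Simon. Predicting kernel regression learning curves from only raw data statistics. arXiv:2510.14878.
3. R. Berthier, A. Montanari, K. Zhou. Learning time-scales in two-layers neural networks. arXiv:2303.00055.
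4. C. Gerbelot, J.-C. Mourrat. Singular perturbations and hierarchical learning in two-layer neural networks. arXiv:2607.10869.
5. G. Ben Arous, R. Gheissari, A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. JMLR, 2021.
6. Y. Ren, E. Nichani, D. Wu, J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983.
7. D. Kunin et al. Alternating gradient flows: a theory of feature learning in two-layer neural networks. 2025.
8. K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
9. G. Yang et al. Tensor Programs V: tuning large neural networks via zero-shot hyperparameter transfer. 2022.
10. W. Xu, S. S. Du. Over-parameterization exponentially slows down gradient descent for learning a single neuron. arXiv:2302.10034.
11. E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. 2024.
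12. Y. Wang, J. Yang. Identical mean-field predictions, exponentially different width requirements. arXiv:2612.44103.
13. S. Mei, A. Montanari, P.-M. Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
14. L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

## A Further details on the setup, and proof of Theorem 2

**Hermite coordinates.** Put $\theta=(b,w)$, $u_i=\sqrt{\gamma_i}\,w_i$, $\epsilon=\sqrt{\gamma_1}$, $\ell=\log(1/\lambda)$, and
$$\psi_\beta(u)=u^\beta e^{-|u|^2/2}/\sqrt{\beta!}\,.$$
Gaussian integration by parts gives $\langle\sigma(u\cdot z),h_\beta\rangle=\pm\psi_\beta(u)$. We absorb the signs into the basis. Changing the sign of the target only flips every $b$.

The loss decreases, so $|\dot b|\le1$. The field is Lipschitz for bounded $b$, so the flow exists and is unique for all time.

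By symmetry, flipping $w_i(0)$ flips $w_i$ and multiplies $b$ by $(-1)^{\alpha_i}$. Hence only modes $\beta\equiv\alpha\pmod2$ occur, and all sums below run over these. We keep the copy of each neuron with $w(0)\ge0$. The flow becomes
$$f_\beta=\mathbb E[b\psi_\beta(u)],\qquad\phi=\psi_\alpha-\sum_\beta f_\beta\psi_\beta,\qquad\dot b=\phi(u),\qquad\dot w_i=\sqrt{\gamma_i}\,b\,\partial_i\phi(u).$$
Every derivative of $\phi-\psi_\alpha$ is bounded by $C\|f\|$. The identities (1) follow from $u_i\partial_i\psi_\beta=(\beta_i-u_i^2)\psi_\beta$.

**Energy.** Let $G=\frac12-\mathcal L=F-\frac12\|f\|^2$, so that $\dot G=\mathbb E|\dot\theta|^2$. Before $\tau$ we have $0\le G\le\delta$ and $\|f\|^2\le2\delta$. Consequently,
$$\text{if a fraction $m$ of neurons has $\dot b\ge c$ on $[t,\tau]$, then }\tau\le t+C/m. \tag{2}$$

**Initialization.** By Markov's inequality, we may assume that $\mathbb E|w(0)|^{2k}\le C$, and that the fraction of neurons with $|w(0)|>\ell$ is below every power of $\lambda$. Since $|b|\le t$ and all times considered are polynomial in $1/\lambda$, those neurons contribute negligibly to $f$ and $\dot f$. We omit them below. For $N\le1/\lambda$ there are none.

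Write $g=w_1(0)$. If $N>k/2$, we may also assume that there are $\lfloor k/2\rfloor+1$ *groups* of neurons with the following properties. Each has fraction at least $c_0$, their values $g$ lie in $[c_0,1/c_0]$, and different groups are $c_0$ apart. This follows from the law of large numbers for large $N$, and from continuity of the Gaussian law for bounded $N$.

Suppose a set $\mathcal S$ contains half of each group, and that its neurons have moved by less than $c_0/4$. Invertibility of Vandermonde matrices gives
$$\mathbb E\Big[1_{\mathcal S}\Big(\sum_{j\le k,\ j\equiv k}a_jw_1^j\Big)^2\Big]\ge c\,|a|^2. \tag{3}$$

**Launching.** For the target $h_k(z_1)$, fix a small constant $r$, and take $\delta$ small depending on $r$. A neuron is *launched* once $|u_1|$ reaches $r$. By symmetry we take $u_1>0$ for such a neuron.

Let $d=1$. The function $\psi_k$ increases up to a nondegenerate maximum at $\sqrt k$. Before $\tau$, therefore, $\phi'\ge c$ on $[r,\sqrt k-r]$, $\phi''\le-c$ on $[\sqrt k-r,\sqrt k+r]$, and $\phi'(\sqrt k+r)<0$. A neuron arriving at $u=r$ must have $b\ge0$. From then until $\tau$,
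$$r\le u\le\sqrt k+r,\qquad c\le\dot b\le1. \tag{4}$$

**Proof of Theorem 2.** The field $\phi$ is odd in each of $u_1,\dots,u_k$ and has bounded derivatives. Thus $y=|b|+\sum_{i\le k}|w_i|$ satisfies $\dot y\le C\sqrt\lambda\,y^k$. Until time $c\lambda^{-1/2}\ell^{1-k}$, we get $y\le C\ell$ and $F\le C\sqrt\lambda\,\ell^{k+1}$. This proves the lower bound.

For the upper bound, every allowed mode has $\beta\ge\alpha$. So $\phi=\psi_\alpha(1-\chi)$, where $\chi$ is even in each coordinate and, before $\tau$, is $O(\sqrt\delta)$ in $C^2([-2,2]^d)$. Therefore
$$w_i\dot w_i=b\dot b\,\big[\alpha_i-u_i^2(1+O(\sqrt\delta))\big].$$
At least half of the neurons start with every $w_i\in[c,C]$. For these, $b$ increases and $u$ stays in $[0,2]^d$. For $i\le k$, the quantity $w_i^2-b^2/2$ increases until $u_i=1/2$, after which $u_i\ge1/2$. Hence $u_i\ge c\min(1,\sqrt{\gamma_i}(1+b))$, and
$$\dot b\ge c\min\big(1,\sqrt\lambda\,(1+b)\big).$$
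So $\dot b\ge c$ after time $C\ell/\sqrt\lambda$, and (2) applies. ∎

## B Rise time derivations for narrow networks

### B.1 The bound $\tau\le C(\lambda^{-1/2}+N)$

Let $d=1$ and $k/2<N\le1/\lambda$. By (2) and (4), it suffices to show that either $\tau$ or a launch occurs by time $C\epsilon^{-k}$. We work before both events.

**An initial gain.** Cauchy–Schwarz gives $\mathbb E|\theta(t)-\theta(0)|^2\le tG$. While $tG\le c_0^3/100$, half of each group has moved by less than $c_0/4$. For bounded $w$, the function $e^{u^2/2}\phi$ is a polynomial with leading term $(1-F)\epsilon^kw^k/\sqrt{k!}$, plus $O(\epsilon^{k+2})$. So (3) gives $\dot G\ge c\epsilon^{2k}$. At the time $t_0$ when $tG=c_0^3/100$,
$$t_0\le C\epsilon^{-k},\qquad G(t_0)\ge c\epsilon^k,\qquad\mathbb E|\theta(t_0)|^2\le C. \tag{5}$$

**High modes.** Put $B^2=\mathbb Eb^2$, $\nu_j=\sqrt{j!}\,f_j$ and $\nu=\sup_{j\ge k}|\nu_j|$. The supremum is finite because $|u|\le1$. For even $i\ge0$,
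$$\mathbb E[b\dot b\,u^i]=\frac{\nu_{k+i}}{\sqrt{k!}}-\sum_j\frac{f_j\nu_{j+i}}{\sqrt{j!}}.$$
The left side is at most $B\sqrt{\dot G}$ in absolute value, and the sum is at most $C\|f\|(\nu+\|f\|)$. Also $\|f\|^2=2G-2X\le2G+2B\sqrt{\dot G}$. For small $\delta$, it follows that $\nu\le C(G+B\sqrt{\dot G})$. Thus
$$\sum_{j\ge k}jf_j^2\le C\|f\|\nu\le C\sqrt\delta\,\big(G+B\sqrt{\dot G}\big).$$

**A monotone ratio.** All lower modes have $j\le k-2$, so (1) gives
$$Y_1-(k-4)X=4F-\sum_j(j-k+4)f_j^2\ge4G-\sum_{j\ge k}jf_j^2 .$$
Let $q=k-3$ if $k\ge4$, and $q=-1$ otherwise. Since $X\le G$ and $q-(k-4)\in\{0,1\}$,
$$J:=\mathbb E[w\dot w]-q\,\mathbb E[b\dot b]\ge(3-\zeta)G-\zeta B\sqrt{\dot G},\qquad\zeta=C(r^2+\sqrt\delta).$$
Put $Z=\mathbb Ew^2+|q|\,\mathbb Eb^2$. Then $|J|+|\dot Z|\le C\sqrt{Z\dot G}$. Moreover $\frac12\dot ZJ\le Z\dot G$. For $q=-1$ this is Cauchy–Schwarz. For $q>0$ the left side is a difference of squares, bounded by $(\mathbb E[w\dot w])^2$.

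Whenever $\dot Z>0$, we therefore have $\frac12(3-\zeta)G\dot Z\le(1+C\zeta)Z\dot G$. For small $\zeta$, the ratio $G/Z^{4/3}$ is nondecreasing. The bounds on $J$ also give $\dot G\ge cG^2/Z$. Together with (5),
$$\dot G\ge c\,\epsilon^{3k/4}G^{5/4}\qquad(t\ge t_0).$$
Starting from $G\ge c\epsilon^k$, this inequality cannot persist for longer than $C\epsilon^{-k}$. ∎

### B.2 Proof of Theorem 3(a)

Estimate (5) holds in any fixed dimension. Indeed, at fixed $N$ the weights are bounded until $t_0$, so $\|f\|^2\le2F=O(\epsilon^3)$. Then $e^{|u|^2/2}\phi$ equals $u_1^3/\sqrt6$ plus a multiple of $u_1$ plus $o(\epsilon^3)$, and (3) applies.

Let $L=C+\int_{t_0}^t\sqrt{\dot G}$, with $C$ chosen so that $L^2\ge\mathbb E|\theta|^2$. While $L\le\epsilon^{-4/5}$, every neuron has $|u|\le C\epsilon L=o(1)$. Thus $|X|$ and $|X+Y_1|$ are at most $(1+o(1))L\sqrt{\dot G}$. The modes of degree at least five contribute $O(\epsilon^{10}L^{12})=o(1)$ to (1), and
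$$X+Y_1=4G-2F^2+O(\epsilon^{10}L^{12}).$$

Suppose that $G\le\delta_1$, a small constant, and that $\epsilon^{10}L^{12}=o(G)$. Either $|X|\ge4G$, or $F=2G-X\le6G$. In both cases $L\sqrt{\dot G}\ge3.9\,G$, so $G/L^{3.9}$ is nondecreasing and $G\ge c\epsilon^3L^{3.9}$.

This gives $L\le C\epsilon^{-10/13}$ and $\epsilon^{10}L^{12}\le C\epsilon^{10/13}G$, so the assumptions on $L$ persist. It also gives $\dot L\ge c\epsilon^3L^{2.9}$. Hence $G$ reaches $\delta_1$ within time $C\epsilon^{-3}$.

For the remaining stage, (1) gives
$$Y_1-3X=2(\|f\|^2-F^2)+o(1),\qquad X=F(1-F)-(\|f\|^2-F^2).$$
Both are small only if $f$ is close to $0$ or to $f^*$. So $L\sqrt{\dot G}\ge c$ while $G\ge\delta_1$ and the loss exceeds the prescribed level. Then $d\log L/dG\le C$ and $\dot G\ge c/L^2$. Thus $L$ grows by a bounded factor, and this stage lasts at most $C\epsilon^{-20/13}$. ∎

## C Rise time derivations for wide networks

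Let $d=1$. For neuron trajectories, primes denote derivatives in $s=\epsilon^kt/\sqrt{k!}$. For $j<k$, put $p_j=\epsilon^{j-k}\sqrt{k!/j!}\,f_j$, and let $\Pi(w)=e^{-u^2/2}\sum_{j<k}p_jw^j$. An unlaunched neuron obeys
$$b'=Aw^k-\Pi,\qquad w'=b\,(k\tilde Aw^{k-1}-\partial_w\Pi),\qquad A,\tilde A=1+O(\|f\|+u^2). \tag{6}$$
The *free flow* has $A=\tilde A=1$ and $\Pi=0$. It conserves $w^2-kb^2$. From $(0,g)$ it blows up at time $T(g)=T(1)g^{1-k}$.

**Lemma C.1.** *For every $\rho\in(0,\frac12)$ there is $\zeta>0$ such that the following holds for small $\epsilon$ and $1\le R\le\ell$. Suppose that $|A-1|,|\tilde A-1|\le\zeta+Cu^2$. Suppose also that $\int_I\sum_j|p_j|a^{j-1}ds\le\zeta$ whenever $a\ge R$ and $|I|\le a^{1-k}$.*

*(i) If $g\le R$, then $|\theta|\le C_\rho R$ until time $(1-\rho)T(R)$.*

*(ii) From a point with $0\le b\le w$ and $R\le w\le\ell^2$, a neuron keeps $|b|\le2w$ until launch. It is launched within $1+\rho$ times its free blow-up time.*

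*Proof.* Divide $\theta$ by $a$ and time by $a^{1-k}$. On bounded sets and bounded time intervals, (6) is then the free flow with an $L^1$ error $O(\zeta+\epsilon^2a^2)$. Continuous dependence with $a=R$ gives (i).

From the sector $0\le b\le w=a$, the free flow doubles $w$ within time $Ca^{1-k}$, and arrives uniformly inside the sector. For small $r$ and $\zeta$ the true flow does the same, up to launch. Summing over doublings bounds the launch time by $Ca^{1-k}$. Applying continuous dependence to a large fixed number of initial doublings gives the factor $1+\rho$. ∎

**Lemma C.2.** *Let $N>k/2$ and $R\asymp\sqrt\ell$. Suppose that the fraction $m$ of neurons with $g>R$ is at most $\lambda^\kappa$. Then $\|f\|=o(1)$ until time $s=(1-\rho)T(R)$, and the hypotheses of Lemma C.1 hold there with $\zeta=o(1)$.*

*Proof.* Call the neurons with $g\le R$ the core, and the others the tail. Write $f=f^{\rm c}+f^{\rm t}$ accordingly, and let $f_<=(f_j)_{j<k}$. Assume that, up to the current time,
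$$\int|p|^2ds\le1,\qquad|f_<|^2\le\epsilon^k,\qquad\|f\|\le R^{-1/2}.$$
We improve all three bounds.

For $j\le k/2$, Cauchy–Schwarz gives $\int_I|p_j|a^{j-1}\le R^{-1/2}$. For $j>k/2$ we have $|p_j|\le C$, so the integral is at most $CR^{-2}$. Thus Lemma C.1 applies.

*The core.* By part (i), $|\theta'|\le C(R^{k-1}+|p|R^{k/2-1})(1+|\theta|)$. Grönwall's inequality gives $|\theta|\le C(1+g)$. Hence the groups in (3) move by $o(1)$, and $\int\|\dot f^{\rm c}\|^2dt\le C\epsilon^k\le C/t$.

*The tail.* A neuron's output changes at rate at most $C(1+V)$, where $V=\epsilon^2b^2|\phi'(u)|$. By part (ii) and (4), $V\le C$ until $\epsilon b$ reaches a large constant. By that time $|u-\sqrt k|\le r$, because $du/db\ge c\epsilon^2b$ on $[r,\sqrt k-r]$. Afterwards $\phi''\le-c$, and
$$\frac d{dt}\big[\epsilon^2b^3\phi'(u)^2\big]\le3\epsilon^2b^2\phi'^2-2cV^2+CbV\|\dot f\|\le-cV^2+Ct^2\|\dot f\|^2 .$$
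The bracket starts below $C/\epsilon\le Ct$. Integrating and averaging over the tail gives
$$\int\|\dot f^{\rm t}\|^2dt\le Cm^2\Big(t+t^2\int\|\dot f\|^2dt\Big).$$
Since $mt\le C/R$, we conclude that $\int\|\dot f^{\rm t}\|^2dt\le Cm^2t$.

*The low modes.* Put $\phi_<=\sum_{j<k}f_j\psi_j$. The function $\phi+\phi_<$ is $O(|u|^k)$, with derivative $O(|u|^{k-1})$. By Young's inequality and (3),
$$\tfrac12\tfrac d{dt}|f_<|^2=\mathbb E_{\rm core}[\phi_<\phi+\epsilon^2b^2\phi_<'\phi']+\langle f_<,\dot f^{\rm t}\rangle\le\epsilon^{2k}(C-c|p|^2)+|f_<|\,\|\dot f^{\rm t}\|.$$
If $k\ge4$, then $m\le\epsilon^{3k/2}$, and the last term integrates to at most $\frac18\sup|f_<|^2+C\epsilon^{2k}t$. If $k\le3$, then $m\le\epsilon^{2k-2}$ and $|f_<|\le C\epsilon^2|p|$, so it integrates to at most $\frac c2\epsilon^{2k}\int|p|^2dt+C\epsilon^{2k}t$. In both cases
$$\epsilon^{-k}\sup|f_<|^2+\int|p|^2ds\le Cs=o(1).$$
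Finally, $\|f\|\le|f_<|+C\epsilon^k+mt\le C/R$. ∎

**Proof of Theorem 1.** Take $\eta<1/4$ and define $R$ by $e^{-R^2/2}=\lambda^{\kappa+\eta/3}$. By Markov's inequality, Lemma C.2 applies. It gives the lower bound.

For $N\le\lambda^{-\kappa-\eta}$, the upper bound is Appendix B.1. For larger $N$ and small $\rho$, Chebyshev's inequality shows that a fraction at least $\lambda^{\kappa+2\eta/3}$ has $(1+2\rho)R\le g\le2R$. By Lemma C.1(ii), these neurons are launched before $(1-\rho)T(R)$. Now use (2) and (4). ∎

## D Detailed derivation of the slowdown

We prove Theorem 3(b). Renaming $\eta$, assume $\eta\le1/2$ and $n=\min(N,\epsilon^{-4})\ge\epsilon^{-3-\eta}$, and work on $t\le\epsilon^\eta n$. Put
$$\mu=\epsilon^{-4}/n\in[1,\epsilon^{-1+\eta}],\qquad R=\sqrt{(2/d)\log n},\qquad T=T(R)\asymp R^{-2}.$$
Let $W_0=\epsilon^{-\eta'}$ and $W=W_0^{C_*}$. Here $C_*$ is a large absolute constant, and $\eta'>0$ is so small that $W^{100}\le\epsilon^{-\eta}$.

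The *core* now consists of the neurons with $g\le(1-\eta'/10)R$. Write $\mathbb E_c$ for $\mathbb E$ restricted to it. By Markov's inequality, the remaining *tail* has fraction at most $m=W_0/n$, so $mt\le W_0\epsilon^\eta$. Let $m_L$ be the launched fraction, and put
$$\mathfrak m=1+\epsilon^{-4}m_L\le2W_0\mu .$$

Sections D.1–D.3 treat the one-dimensional system $f_j=\mathbb E[b\psi_j(u)]$. To cover other dimensions in D.4, we allow each neuron to move in its own field
$$(1+O(\epsilon))\Big(\psi_3-\sum_j\tilde f_j\psi_j\Big),\qquad\|\tilde f-f\|\le\epsilon^{2+\eta/2}, \tag{7}$$
where the prefactor and $\tilde f$ do not depend on $u$.

We argue by continuity, assuming each bound up to some time and then improving it. The standing assumptions are that the core is unlaunched, that $\|f\|\le\epsilon^{\eta/2}$, and that $|\tilde f_1|\le2W\epsilon^2\mu$.

### D.1 Reducing the tail to one increasing quantity

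Let $\Lambda=\mathbb E[(b-b_{\rm launch})1_{\rm launched}]$. By (4), $\dot\Lambda\asymp m_L$ and $\Lambda\le mt$. Let $\Psi=(\psi_j)_{j\ge3}$. By the implicit function theorem, the equation
$$\psi_3'(U)=\Lambda\langle\Psi(U),\Psi'(U)\rangle$$
has a smooth solution $U(\Lambda)$ near $\sqrt3$. Define
$$M=\epsilon^{-1}\Lambda\,\psi_1(U),\qquad H=-\mathbb E_c[bw],\qquad K=\mathbb E_c|\theta|^2,\qquad p=\sqrt6\,(M-H)/\epsilon .$$
Since $\psi_1(\sqrt3)>0$, we have $M'\asymp\mathfrak m-1$.

Absorb the Gaussian factor in (6) into $A$ and $\tilde A$, and write the neuron's linear coefficient as $p+\xi$. Then
$$b'=Aw^3-(p+\xi)w,\qquad w'=b\,(3\tilde Aw^2-p-\xi), \tag{8}$$
with $A,\tilde A=1+O(\epsilon^{\eta/2}+u^2)$. Differentiating $H$ gives
$$\tfrac\epsilon{\sqrt6}\,p'=M'+S-\mathbb E_c[|\theta|^2(p+\xi)],\qquad S=\mathbb E_c[Aw^4+3\tilde Ab^2w^2]. \tag{9}$$
Below, $|\xi|$ means the supremum over neurons, and $\bar p=|p|+|\xi|$. We also have
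$$\|f\|\le mt+C\epsilon^2(1+\bar p)+C\epsilon^3\mathbb E_c|bw^3|. \tag{10}$$

**Lemma D.1.** *With $I_s=[\max(0,s-\epsilon^{3/2}),s]$,*
$$|\xi(s)|\le C\epsilon^{\eta/2}\Big(1+\epsilon\sup_{[0,s]}\bar p^{3/2}+\sup_{I_s}\bar p\Big)+C\epsilon\sup_{I_s}\mathbb E_c|bw^3| .$$

*Proof.* Let $Q=\epsilon^2(1+\sup_{[0,s]}\bar p)$, which bounds $|\tilde f_1|$. On $C\sqrt Q\le|u|\le r$, we have $\phi\asymp u^3$ and $\phi'\asymp u^2$. A neuron can start in or enter this range only with $bu\ge0$. Call it *outbound* from then on.

For an outbound neuron, $|u|$ and $|b|$ increase until launch, with $b\dot b\le Cw\dot w$. Before a neuron is outbound,
$$|u|\le C\sqrt Q,\qquad|b|\le CtQ^{3/2}. \tag{11}$$
So every unlaunched neuron has $|b|\le b_*:=C(\epsilon^{-1}+tQ^{3/2})$.

Put $D=\mathbb E[(b-b_{\rm launch})\,|u-U|\,1_{\rm launched}]$. The tail's coefficient vector is
$$\Lambda\,(\psi_1(U),\Psi(U))+O(D+mb_*). \tag{12}$$
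On the range in (4), the function $\psi_3'(u)-\Lambda\langle\Psi(U),\Psi'(u)\rangle$ has the sign of $U-u$ and size at least $c|u-U|$. Thus a launched neuron satisfies
$$\tfrac d{dt}|u-U|\le\epsilon^2b\,\big(-c|u-U|+C\mathcal E\big)+Cm,$$
where $\mathcal E=\epsilon^2(1+\bar p)+\epsilon^3\mathbb E_c|bw^3|+D+mb_*$.

Let $t_*=\ell/\epsilon$. Neurons launched after $t-2t_*$ contribute at most $Cmt_*$ to $D$. The others have $b\ge ct_*$ on $[t-t_*,t]$, so at time $t$ they satisfy
$$|u-U|\le C\Big(e^{-c\ell^2}+mt_*+\sup_{[t-t_*,t]}\mathcal E\Big).$$
Since $Cmt\le\epsilon^{\eta/2}$, we obtain $D(t)\le Cmt_*+\epsilon^{\eta/2}\sup_{[t-t_*,t]}\mathcal E$. Iterating $O(1/\eta)$ times removes $D$ from the right side:
$$D\le Cm(t_*+b_*)+C\epsilon^{\eta/2}\sup_{I_s}\big[\epsilon^2(1+\bar p)+\epsilon^3\mathbb E_c|bw^3|\big].$$
By (12), $f_1=\epsilon(M-H)+O(D+mb_*+\epsilon^3\mathbb E_c|bw^3|)$. Divide by $\epsilon^2$, and use (7), $mt_*\le\epsilon^{2+\eta/2}$ and $mt\le\epsilon^{\eta/2}$. ∎

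### D.2 The core changes sign

We choose constants in the order $C_0,C_1,\omega,1/\rho$, each large depending on the earlier ones. Define three times:

- $s_0=(1-\rho)T$.
- $s_a$ is the first time that $\mathfrak m\ge\omega R^2$.
- $s_1$ is the first time that $M=M_1:=\max(C_1,\sqrt\mu/R^2)$.

From $s_a$ on we have $m_L\ge1/n$, because a nonzero fraction is at least $1/N$ when $N=n$. Hence $\mathfrak m\ge\max(\omega R^2,\mu)$ from then on.

Up to $s_1$, assume that $M\le1$ before $s_a$, that $(1+M)\bar p\le W_0\mathfrak m$, and that every core neuron satisfies
$$C_0^{-1}\le\frac{|\theta|}{g\sqrt{1+M}}\le C_0. \tag{13}$$
Then $(1+M)^2\le4\mathfrak m$, $K\asymp1+M$, and $S+\mathbb E_c|bw^3|\le C(1+M)^2$. By (10), the standing assumptions hold with room to spare.

**Bounds on $p$.** We have $\epsilon\mathfrak m=o(1)$, and $M$ changes by $o(1)$ on $I_s$. So Lemma D.1 gives $(1+M)|\xi|\le\epsilon^{\eta/3}\mathfrak m$. By (9), the quantity $\pi=(1+M)p$ satisfies
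$$\tfrac\epsilon{\sqrt6}\pi'=(1+M)\big[M'+S+O(\epsilon^{\eta/3}\mathfrak m)-a\pi\big],\qquad a=\frac K{1+M}+o(1)\asymp1 .$$
Since $\pi(0)=0$ and $\mathfrak m$ is nondecreasing,
$$-C\epsilon^{\eta/3}\mathfrak m\le(1+M)p\le C\mathfrak m. \tag{14}$$
Here $C$ does not depend on $C_1$, $\omega$ or $\rho$. This improves the assumption on $\bar p$.

**Before $s_0$.** By Markov's inequality, the fraction with $g>(1+\rho/3)R$ is $o(1/n)$. It is therefore at most $\epsilon^4$, being zero when $N=n$. While no other neuron is launched, $\mathfrak m\le2$ and $\bar p\le C$. Lemma C.1(i) then prevents any other launch before $s_0$, and $M(s_0)=o(1)$.

On the core, $|\theta|\le CR$ with $C$ depending on $\eta'$ but not on $\rho$. Grönwall's inequality in (8) shows that core neurons follow the free flow up to $o(g)$. The free flow has $w\ge g$ and $0\le b\le w/\sqrt3$. Thus
$$w-b\asymp|\theta|\asymp g\quad\text{on }[0,s_0]. \tag{15}$$

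**From $s_0$ to $s_a$.** Until $\min(s_a,(1+\rho)T)$, (14) gives $M+\int\bar p\le C\omega\rho+o(1)$. For small $\rho$ this improves $M\le1$, and Lemma C.1(ii) applies with tolerance $1/3$.

Consider the neurons with $T\le T(g)\le(1+\rho/4)T$. At $s_0$ they lie within $o(R)$ of their free positions. Their remaining free time is at most $(\frac54+o(1))\rho T$. Unless $s_a$ comes first, they are launched before $(1+\rho)T$. By Chebyshev's inequality their fraction is at least $n^{-1+c}\gg\omega R^2\epsilon^4$. Hence $s_a\le(1+\rho)T$.

**From $s_0$ to $s_1$.** After $s_a$ we have $M'\ge c\max(\omega R^2,\mu)$, so
$$\int_{s_a}^{s_1}(1+M)\,ds\le C\Big(\frac{C_1^2}{\omega R^2}+R^{-4}\Big).$$
Together with (13) and (14), this gives
$$\int_{s_0}^{s_1}\Big(\sup_{\rm core}|\theta|^2+p_-+|\xi|\Big)ds\le C(\rho+C_1^2/\omega)+o(1)=:\zeta,$$
where $p_-=\max(-p,0)$. For the last two terms we used $\int\mathfrak m/(1+M)\le C\ell$.

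Let $P=\int_{s_0}^sp\ge-o(1)$. The linear part of (8) is $(w\mp b)'=\pm p\,(w\mp b)$. Grönwall's inequality gives $|\theta|\le Ce^Pg$, and variation of constants gives
$$e^{-P}(w-b)=(w-b)(s_0)+O(\zeta g),\qquad e^{-P}|w+b|\le C(e^{-2P}+\zeta)\,g. \tag{16}$$
Now $4H=\mathbb E_c[(w-b)^2-(w+b)^2]$ and $H=M+o(1)$. For small $\zeta$, (15) and (16) imply $e^{2P}\asymp1+M$, with constants independent of $C_0$. This improves (13).

At $s_1$ we have $e^{2P}\ge cC_1$. For large $C_1$, (16) puts every core neuron in the cone
$$b<0,\qquad0<w<\tfrac32|b|. \tag{17}$$
Finally, $s_1-s_a\ge c/(W_0\mu)\gg\epsilon$. So the equation for $\pi$ has time to relax, and gives $\pi(s_1)\ge c\mu$.

### D.3 The core stays in the cone

Divide $\theta$ by $\mu^{1/4}$, divide $p,\xi,M,H,K$ by $\mu^{1/2}$, and replace $s$ by $1+\mu^{1/2}(s-s_1)$. Equations (8) and (9) keep their form, and we keep the same symbols. In this subsection, $\lesssim$ hides a factor $W_0^C$, with $C$ independent of $C_*$.

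At $s=1$ we have $g\lesssim|\theta|\lesssim g$ on the core, and $1\lesssim p\lesssim1$. Throughout the remaining time,
$$s\lesssim M\lesssim s,\qquad0\le M'\lesssim1,\qquad\epsilon\sqrt\mu\,s\le2\epsilon^\eta .$$
Assume that
$$W^{-2}\le p\le W,\qquad|\xi|\le\epsilon^{\eta/4},\qquad w^2\le W\ \text{ on the core}. \tag{18}$$
Then $H\asymp M$, $p+\xi\asymp p$, and $A,\tilde A=1+O(\epsilon^{\eta/2})$.

**The cone is invariant.** The ratio $y=w/|b|$ satisfies
$$y'=(p+\xi)(1-y^2)-w^2(3\tilde A-Ay^2).$$
This is positive at $y=0$ and negative at $y=3/2$. In the cone, $J=\frac52b^2-w^2$ is comparable to $b^2$, and
$$J'=|b|w\,\big[(6\tilde A-5A)w^2+3(p+\xi)\big]\ge\tfrac12|b|w^3. \tag{19}$$
So $b$ cannot reach zero, and (17) persists. The equation for $w$ also preserves
$$3w^2\le W(1+\epsilon^{\eta/4}). \tag{20}$$

Now $\mathbb E_c|bw^3|\le WH$. In the rescaled variables, Lemma D.1 gives
$$|\xi|\lesssim\epsilon^{\eta/2}\big(W+\epsilon\mu W^{3/2}\big)+\epsilon\sqrt\mu\,Ws,$$
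so $|\xi|\le\epsilon^{\eta/3}$. Likewise, (10) gives $\|f\|\le CW_0\epsilon^\eta$. Only the bounds on $p$ remain.

**The lower bound on $p$.** In the cone, $K'\le8pH$, so $K\lesssim Ws^2$. Also $S\ge\mathbb E_c[b^2w^2]\ge H^2\gtrsim s^2$. At $p=W^{-2}$, the right side of (9) is at least $H^2-2W^{-2}K$. This is positive for large $C_*$.

**Typical readouts grow linearly.** We claim that $|b|\gtrsim s$ whenever $g\in[1,2]$. Put $P=\int_1^sp$. Since $J$ increases and $0\le w/\sqrt J\le C$, integration by parts gives
$$-C\le\int_1^s\frac{w'}{\sqrt J}\le C+C\log\frac{J(s)}{J(1)}.$$
Substitute $w'=|b|(p+\xi-3\tilde Aw^2)$. The left inequality gives $\int w^2\le C(P+1)$ for every core neuron. The right one gives $P\le C\int w^2+C\ell$ when $g\in[1,2]$, because $J(s)/J(1)$ is then polynomial in $1/\epsilon$.

From $K'\le8pH$ we get $K\lesssim s(P+1)$. Also $H^2\le K\,\mathbb E_cw^2$. For $s\ge2$, therefore,
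$$s^3\lesssim\int_1^sH^2\lesssim s(P+1)^2 .$$
Thus $P+1\gtrsim s$. For $g\in[1,2]$ it follows that $1+\int w^2\gtrsim s$, and Hölder's inequality gives $1+\int w^3\gtrsim s$. By (19), $(\sqrt J)'\ge cw^3$. This proves the claim.

**The upper bound on $p$.** A constant fraction of the neurons has $g\in[1,2]$. Since $\mathbb E_c[|b|w]=H\lesssim s$, the claim and Markov's inequality show that half of them have $w\lesssim1$. For large $C_*$, these satisfy $w^2\le W/10$. At $p=W$, using (20) for the other neurons,
$$\mathbb E_c[|\theta|^2(p+\xi)]-S\ \ge\ \tfrac W2\,\mathbb E_c[b^21_{w^2\le W/10}]-C\epsilon^{\eta/4}WK\ \gtrsim\ Ws^2 .$$
This exceeds $M'$, so (9) gives $p'<0$.

Hence (18) holds until $t=\epsilon^\eta n$, and $\|f\|\le CW_0\epsilon^\eta$ throughout. This proves the lower bound for $d=1$.

### D.4 The other coordinates and the upper bound

Return to the original variables, and write $v=(u_2,\dots,u_d)$. Add the assumption that $|w_i|\le2\ell$ for $i\ge2$. Sections D.2 and D.3 give
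$$\mathbb E[|b|\min(|u_1|,1)]\le mt+\epsilon\,\mathbb E_c|bw_1|\le CW_0\epsilon^\eta .$$

The coefficients of $f$ are $f_{j\beta}=\mathbb E[b\,\psi_j(u_1)\psi_\beta(v)]$, with $j$ odd and every entry of $\beta$ even. Setting every $v$ to zero changes this vector by at most $\Delta=CW_0\ell^2\epsilon^{2+\eta}$. The field is
$$\phi=e^{-|v|^2/2}\Big(\psi_3(u_1)-\sum_j\tilde f_j\psi_j(u_1)\Big),\qquad\tilde f_j=\sum_\beta\frac{f_{j\beta}v^\beta}{\sqrt{\beta!}},$$
so it has the form (7). Differentiating in $u_i$ gives, for $i\ge2$,
$$\tfrac d{dt}\log|w_i|=\gamma_i\big[-b\dot b+O(\Delta\,|b|\min(|u_1|,1))\big].$$

Define outbound neurons as in Lemma D.1, now with $Q=2W\epsilon^2\mu$. Before a neuron is outbound, the first term integrates to $-\gamma_ib^2/2\le0$. By (11), the second integrates to at most $C\epsilon^2\Delta t^2Q^2\le CW^2\epsilon^{2\eta}$.

Afterwards, $b\dot b\ge cQ|b|\min(|u_1|,1)$ and $\Delta=o(Q)$, so $|w_i|$ decreases. Thus $|w_i|\le(1+o(1))\ell$. This improves the added assumption and proves the lower bound in every fixed dimension.

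For the upper bound, by time $s_a$ a fraction at least $1/n$ of the neurons is launched. These neurons have $b\ge0$ and lie in a compact set $\{\psi_\alpha\ge c\}$, on whose boundary $\nabla\psi_\alpha\ne0$. For small $\delta$ they remain there until $\tau$, with $\dot b\ge c/2$. By (2), $\tau\le\epsilon^{-3}+Cn\le Cn$. ∎
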